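\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
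\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Consistent selection of equilibria in mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We call a rule for selecting Nash equilibria consistent if a selected pure equilibrium becomes the only selection when each player's unused strategies are made more expensive.
We consider potential mean field games with regular couplings ($C^1$ in space is enough on a compact domain), and rules that also apply when each player chooses among at most three trajectories.
We prove that every pure equilibrium selected by such a consistent rule is a global minimizer of the potential.
For terminal couplings that are convex in the state, the same is true of rules defined only on convex games.
We also prove a converse for real analytic, convex terminal couplings with bounded mixed derivative: if equilibria are not unique, then a consistent rule on games with finitely many strategies per player exists only if there is a potential.
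\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small players.
Outside a few monotone regimes, such a game can have several equilibria, and the theory predicts nothing until one of them has been chosen.
This article asks which ways of choosing are possible.

We recall the first order model in Lagrangian form.
The population is a probability measure $\eta$ on curves, with time marginals $m^\eta(t)$ and with $m^\eta(0)=m_0$.
A player who follows the curve $\gamma$ pays
\begin{equation}\label{eq:cost}
\int_0^T L(\gamma,\dot\gamma)\dif t+\int_0^T f\big(m^\eta(t),\gamma(t)\big)\dif t+g\big(m^\eta(T),\gamma(T)\big).
\end{equation}
We call the first term the \emph{private cost} and the rest the \emph{interaction}.
The measure $\eta$ is an equilibrium if almost every curve is optimal among curves with the same starting point.
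When $f$ and $g$ are the linear derivatives of functions $F$ and $G$, the game has the potential
\begin{equation}\label{eq:potential}
\cJ(\eta)=\int\!\!\int_0^T L(\gamma,\dot\gamma)\dif t\dif\eta(\gamma)+\int_0^T F\big(m^\eta(t)\big)\dif t+G\big(m^\eta(T)\big).
\end{equation}
Under standard assumptions the minimizers of $\cJ$ are equilibria \cite[Theorem 2.4]{Graber}, but there may be others.

It is natural to select the minimizers, and the difficulty is to say why.
No player cares about $\cJ$, and it is not the total cost of the population.
Graber \cite[Section 3.5]{Graber} examines the usual justification, which is that minimizers correspond to the entropy solution of the master equation and hence to a vanishing noise limit.
He observes that by a result of Lions and Seeger \cite{LS}, other vanishing noises select other equilibria.
A reason for preferring the minimizer should therefore not depend on a choice of noise.

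We give such a reason.
Keep the interaction fixed, and let the private costs vary, possibly from player to player.
Suppose that a theory has recommended a trajectory to each player, and that these recommendations form an equilibrium.
Now tax, for each player, every trajectory except the recommended one.
Nobody pays this tax, and everybody has more reason to comply than before.
We call the theory \emph{consistent} if it then makes the same recommendation and no other.
This requirement does not mention the potential, does not compare the costs of different players, and imposes no continuity.
We prove three results about it.
\begin{enumerate}
\item Suppose the game has a potential and $f,g$ satisfy Assumption \ref{as:mfg}.
On a compact domain it suffices that $f,g,D_xf,D_xg$ be continuous.
Let a consistent rule be defined on the given game and on the games in which each player chooses among at most three curves.
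Then every pure equilibrium it selects is a \emph{global} minimizer of $\cJ$ (Theorem \ref{thm:main} and Corollary \ref{cor:mfg}).
Conversely, selecting minimizers is consistent.
Here ``pure'' means that each player is assigned one curve.
Players with the same starting point may be assigned different curves, so every Lagrangian equilibrium can be presented in this form.
\item Suppose that, in addition, the domain is $\R^d$, $L=\frac12|v|^2$, $f=0$, and $g$ is convex in $x$.
Then the conclusion persists for rules defined only on convex games, provided convex quadratic taxes and segment constraints are allowed (Theorem \ref{thm:convex}).
On empirical measures, consistency thus singles out the entropy solution of the master equation.
\item In the same reduced model, drop the assumption that there is a potential.
Suppose instead that $g$ is real analytic, with bounded mixed derivative (Assumption \ref{as:analytic}), and that there are two equilibria for some $T$ and $m_0$.
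Then a consistent rule on the games with finitely many strategies per player exists if and only if $g$ has a potential (Theorem \ref{thm:converse} and Proposition \ref{pr:herding}).
\end{enumerate}

\subsection{Selection by approximation}

Previous selection results for mean field games fix a mechanism and identify its limit.
Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP} treat the $N$-player limit of a two-state model.
Linear-quadratic models are treated by Delarue and Foguen Tchuendom \cite{DT} and by Cecchin and Dianetti \cite{CDi}.
For finite state potential games, Cecchin and Delarue \cite{CD} show that a vanishing common noise selects minimizers, once the costs are corrected so that the noisy game keeps a potential.
Most recently, Daudin, Jackson and Seeger \cite{DJS} have shown that open-loop $N$-player equilibria select the minimizer in submodular potential games with idiosyncratic noise, for an open dense set of initial conditions.
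Trembling-hand refinements are studied in \cite{CDZ}.

Our first result needs no submodularity, genericity or finite dimensional structure, and it applies to all mechanisms at once.
If a mechanism defined on the games above selects a pure equilibrium that is not a minimizer, then in some game its prediction can be changed by a tax that nobody pays.
We do not claim that any particular noise or $N$-player limit is consistent, so the convergence theorems just cited do not follow from ours.

\subsection{Axioms for selection in economics}

The requirement itself is old.
It is a strict form of the payoff monotonicity of Harsanyi and Selten \cite[Chapter 3]{HS}, who combine monotonicity with two invariance axioms to characterize risk dominance in $2\times2$ games.
It is also close to Maskin monotonicity \cite{Maskin} and to independence of irrelevant alternatives.
It is not the reduced game property that is called consistency in \cite{PPT}.

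Monderer and Shapley \cite{MS} proposed the optimizer of the potential as a refinement of Nash equilibrium.
It has since been supported by particular dynamics \cite{Blume,HoS} and by particular perturbations of information \cite{Ui,FMP}.
We know of no earlier derivation of it from monotonicity alone, even for finitely many players (see Remark \ref{rem:other}).

It matters that the interaction is held fixed.
If unused strategies with arbitrary interactions may be added to a finite game, then any strict equilibrium can be made the only one; see Govindan, Laraki and Pahl \cite{GLP}.
A requirement like ours could not then be met.

\subsection{Adding a compromise}

Suppose that $Y$ is selected although $V$ has lower potential.
We offer each player a third strategy, lying between the two and close to $V$, priced so that it is just unattractive when everybody plays $V$.
Consistency prevents the outcome of this new game from being too close to $V$.
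That outcome therefore splits the passage from $Y$ to $V$ into shorter passages, each starting at a selected equilibrium.
The loss of potential is at most quadratic in the length of a passage, so the splitting improves the constant in the quadratic bound.
The best constant must then be zero.
Testing a monotone rule against a third alternative is a familiar device in social choice, notably in the theorem of Roberts \cite{Roberts}.
The obstacle here is that the players need not all move to the same alternative.

Section \ref{sec:main} carries out this argument in an abstract setting and applies it to \eqref{eq:cost}.
Section \ref{sec:reduced} deals with terminal couplings and contains the other two results.

\section{Consistent selections are minimizers}\label{sec:main}

\subsection{Preliminaries}

The players are the points $\omega$ of a complete probability space $(I,\lambda)$, and $\E$ denotes integration with respect to $\lambda$.
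The strategy space $(\Gamma,\dd)$ is a Borel subset of a complete separable metric space.
We write $\sP_1(\Gamma)$ for the probability measures with finite first moment, and $W_1$ for the Wasserstein distance.
Player $\omega$ chooses from a nonempty set $\Gamma_\omega\subset\Gamma$, and we suppose that $\{(\omega,\gamma):\gamma\in\Gamma_\omega\}$ is measurable.

A \emph{profile} is a measurable map $Y$ with $Y(\omega)\in\Gamma_\omega$ whose law $\eta^Y$ belongs to $\sP_1(\Gamma)$.
Profiles that agree a.e.\ are identified, and we set
\[
\DD(Y,V)=\E\,\dd(Y,V)\ \ge\ W_1(\eta^Y,\eta^V).
\]
A \emph{mixed profile} is a probability measure $\pi$ on $\{(\omega,\gamma):\gamma\in\Gamma_\omega\}$ with marginals $\lambda$ and $\eta^\pi\in\sP_1(\Gamma)$.
It is \emph{pure} if it is induced by a profile.

Fix an interaction $c:\sP_1(\Gamma)\times\Gamma\to\R$ that is Lipschitz in its second variable.
A \emph{private cost} is a measurable function $\ell(\omega,\gamma)\in(-\infty,+\infty]$, defined for $\gamma\in\Gamma_\omega$, with two properties.
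First, $\ell(\omega,\gamma)\ge-a(\omega)-C\dd(\gamma,\gamma_0)$ for some integrable $a$, some constant $C$ and some $\gamma_0\in\Gamma$.
Second, $\ell(Y):=\ell(\cdot,Y(\cdot))$ is integrable for some profile $Y$.
The total cost is
\[
J_\ell(\eta,\gamma)=\ell(\omega,\gamma)+c(\eta,\gamma),
\]
where $\omega$ is suppressed on the left.
A mixed profile $\pi$ is an \emph{equilibrium} if $\gamma$ minimizes $J_\ell(\eta^\pi,\cdot)$ over $\Gamma_\omega$ for $\pi$-a.e.\ $(\omega,\gamma)$.
Comparison with a profile of integrable cost shows that $\ell$ is then $\pi$-integrable.

The simplest private costs are menus.
Given profiles $Y^1,\dots,Y^k$ and integrable functions $a^1,\dots,a^k$, the corresponding \emph{menu with $k$ entries} is
\[
\ell(\omega,\gamma)=\min\{a^j(\omega):Y^j(\omega)=\gamma\},\qquad \min\emptyset=+\infty .
\]

\begin{definition}\label{def:consistent}
Let $Y$ be a profile for which $\ell(Y)$ and $\ell'(Y)$ are integrable.
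We say that $\ell'$ \emph{reinforces $Y$ relative to $\ell$} if, for a.e.\ $\omega$,
\begin{equation}\label{eq:reinforce}
\ell'(\omega,\gamma)-\ell'(\omega,Y(\omega))>\ell(\omega,\gamma)-\ell(\omega,Y(\omega))
\end{equation}
for every $\gamma\ne Y(\omega)$ with $\ell'(\omega,\gamma)<\infty$.

A \emph{rule} on a class $\cD$ of private costs assigns to each $\ell\in\cD$ a nonempty set $S(\ell)$ of equilibria.
It is \emph{consistent} if $S(\ell')=\{Y\}$ whenever $Y\in S(\ell)$ is pure and $\ell'\in\cD$ reinforces $Y$ relative to $\ell$.
\end{definition}

We will mostly use consistency in the following form.

\begin{lemma}\label{lem:pair}
Let $S$ be consistent on a class containing the menus with two entries.
Let $Y\in S(\ell)$ and $H\in S(\ell')$ be pure, with $\ell(H)$ and $\ell'(Y)$ integrable.
If
\[
\ell'(H)-\ell'(Y)>\ell(H)-\ell(Y)\quad\text{a.e.\ on }\{H\ne Y\},
\]
then $H=Y$.
\end{lemma}

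\begin{proof}
Let $\ell''$ be the menu in which $Y$ costs $0$ and $H$ costs the average of the two sides of the inequality.
It reinforces $Y$ relative to $\ell$, and it reinforces $H$ relative to $\ell'$.
Hence $\{Y\}=S(\ell'')=\{H\}$.
\end{proof}

\subsection{Assumptions}

\begin{assumption}\label{as:c}
There is a continuous, concave, strictly increasing function $\varpi$ with $\varpi(0)=0$ such that
\begin{equation}\label{eq:modulus}
\Lip\big(c(\eta,\cdot)-c(\eta',\cdot)\big)\le\varpi\big(W_1(\eta,\eta')\big).
\end{equation}
Moreover, $c$ has a potential, that is, a function $\cC$ on $\sP_1(\Gamma)$ with
\begin{equation}\label{eq:C}
\cC(\eta')-\cC(\eta)=\int_0^1\!\!\int_\Gamma c\big((1-s)\eta+s\eta',\gamma\big)\dif(\eta'-\eta)(\gamma)\dif s .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:between}
For all profiles $Y,V$ and all $\delta\in(0,\frac12)$ there is a profile $Z$ such that, a.e.,
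\begin{equation}\label{eq:between}
\dd(Y,Z)\le(1-\delta)\dd(Y,V),\qquad \dd(Z,V)\le2\delta\,\dd(Y,V).
\end{equation}
\end{assumption}

Assumption \ref{as:c} is in force for the rest of this subsection.
It implies that $\cC$ is continuous.
The potential of the game with private cost $\ell$ is
\[
\cJ_\ell(\pi)=\int\ell\dif\pi+\cC(\eta^\pi).
\]

\begin{proposition}\label{pr:easy}
A rule that selects only minimizers of $\cJ_\ell$ among mixed profiles is consistent.
So is a rule that selects only pure minimizers of $\cJ_\ell$ among profiles.
For every menu, $\cJ_\ell$ has a minimizer among mixed profiles, and all such minimizers are equilibria.
\end{proposition}

\begin{proof}
Suppose $Y$ minimizes $\cJ_\ell$ and $\ell'$ reinforces $Y$.
If $\pi\ne Y$ is a competitor with $\cJ_{\ell'}(\pi)<\infty$, then integrating \eqref{eq:reinforce} gives
$\cJ_{\ell'}(\pi)-\cJ_{\ell'}(Y)>\cJ_\ell(\pi)-\cJ_\ell(Y)\ge0$.
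Thus $Y$ is the only minimizer of $\cJ_{\ell'}$.

On a menu, a mixed profile is described by weights $p_j(\omega)\ge0$ with $\sum_jp_j=1$.
These form a weakly compact subset of $L^2$.
Weak convergence of the weights implies convergence of $\eta^\pi$ in $W_1$, because $\eta^\pi\le\sum_j\eta^{Y^j}$.
So a minimizer exists.
By \eqref{eq:C}, its weights minimize the linear functional $q\mapsto\E\sum_jq_jJ_\ell(\eta^\pi,Y^j)$, which is the equilibrium condition.
\end{proof}

We need two estimates on the potential.

\begin{lemma}\label{lem:estimates}
Suppose that all profiles below have integrable private cost.

\emph{(a)} With $r=\DD(Y,V)$,
\[
\big|\cJ_\ell(V)-\cJ_\ell(Y)-\E\big[J_\ell(\eta^Y,V)-J_\ell(\eta^Y,Y)\big]\big|\le r\varpi(r).
\]
In particular, $\cJ_\ell(Y)-\cJ_\ell(V)\le r\varpi(r)$ if $Y$ is an equilibrium.

\emph{(b)} Let $H_1$ and $H_2$ differ from $H$ on disjoint sets of players, let $H_{12}$ combine both changes, and let $r_i=\DD(H,H_i)$. Then
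\[
\big|\cJ_\ell(H_{12})-\cJ_\ell(H_2)-\cJ_\ell(H_1)+\cJ_\ell(H)\big|\le\min\{r_1\varpi(r_2),r_2\varpi(r_1)\}.
\]
\end{lemma}

\begin{proof}
For (a), replace the first argument of $c$ in \eqref{eq:C} by $\eta^Y$ and use \eqref{eq:modulus}.
In (b) the private costs cancel, and $\eta^{H_{12}}-\eta^{H_2}=\eta^{H_1}-\eta^H$.
Apply \eqref{eq:C} to both differences.
Corresponding points of the two segments are at distance at most $r_2$, so \eqref{eq:modulus} gives the bound $r_1\varpi(r_2)$.
The other bound follows by symmetry.
\end{proof}

A menu need not have a pure equilibrium.
The next lemma will let us perturb the prices so that all of its equilibria are pure.

\begin{lemma}\label{lem:ties}
Let $\lambda$ be atomless.
Let $\mathcal U$ be a family of real measurable functions on a measurable set $A\subset I$, totally bounded for the uniform distance.
Then there is a measurable function $\zeta$ on $A$, with values in any prescribed open interval, such that $\lambda\{\zeta=u\}=0$ for every $u\in\mathcal U$.
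\end{lemma}

\begin{proof}
In the Banach space of bounded measurable functions on $A$, let $O_k$ be the set of $\zeta$ such that $\sup_{u}\lambda\{|\zeta-u|<\beta\}\le1/k$ for some $\beta>0$.
This set is open.
By Baire's theorem it is enough to show that it is dense.

Fix $\zeta_0$ and $\beta>0$.
Using a finite $\beta$-net of $\mathcal U$, partition $A$ into countably many cells on which every $\zeta_0-u$ oscillates by at most $3\beta$.
Divide each cell into $k$ parts of equal measure, and put $\zeta=\zeta_0+5\beta j$ on the $j$th part.
For each $u$, the set $\{|\zeta-u|<\beta\}$ meets at most one part of each cell.
Hence $\zeta\in O_k$, while $|\zeta-\zeta_0|\le5k\beta$.
\end{proof}

\subsection{A consistent rule minimizes the potential}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:c} and \ref{as:between} hold.
Let $S$ be a consistent rule on a class $\cD$ containing all menus with at most three entries.
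Suppose either that $\lambda$ is atomless, or that $S$ selects at least one pure equilibrium on each such menu.
Then for every $\ell\in\cD$, every pure $Y\in S(\ell)$ minimizes $\cJ_\ell$ among profiles.
If $\lambda$ is atomless, it minimizes $\cJ_\ell$ among mixed profiles.
\end{theorem}

\begin{proof}
\emph{Step 1: the best constant.}
Fix $\eps>0$.
Let $K\ge0$ be the smallest constant such that
\begin{equation}\label{eq:K}
\cJ_\ell(Y)-\cJ_\ell(V)\le\eps\,\DD(Y,V)+K\,\DD(Y,V)^2
\end{equation}
for all $\ell\in\cD$, all pure $Y\in S(\ell)$ and all profiles $V$.
It is finite by Lemma \ref{lem:estimates}(a), since $\varpi(r)\le\eps+\Lambda r$ for some $\Lambda$.
We will show that $K=0$.
Letting $\eps\to0$ then gives the first assertion.

Suppose $K>0$.
Choose $r_0>0$ with $\varpi(r_0)\le\eps$, and then $\delta\in(0,\frac12)$ so small that
\[
\sigma:=\varpi(3\delta r_0)/r_0\le K/10 .
\]
We claim that \eqref{eq:K} holds with $(1-\delta^2/2)K$ in place of $K$, which is a contradiction.

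Fix $\ell,Y,V$, and write $\rho=\dd(Y,V)$, $r=\E\rho$ and $A=\{\rho>0\}$.
We may assume that $\ell(V)$ is integrable.
By Lemma \ref{lem:estimates}(a) we may also assume $r\ge r_0$.
Concavity then gives
\begin{equation}\label{eq:sigma}
\varpi(3\delta r)\le\sigma r .
\end{equation}

\emph{Step 2: the auxiliary game.}
Take $Z$ as in \eqref{eq:between}.
The strategies $Y,Z,V$ are distinct on $A$ and coincide outside $A$.
Let $\theta>0$.
Given measurable functions $\zeta$ and $\kappa$ with
\[
0<\zeta<\theta,\qquad 2\delta\sigma r<\kappa<3\delta\sigma r,
\]
define a menu $\ell'$ with entries $Y,Z,V$ by
\begin{equation}\label{eq:menu}
\ell'(Y)=\ell(Y),\qquad \ell'(V)=\ell(V)+\zeta\rho,\qquad
J_{\ell'}(\eta^V,Z)=J_{\ell'}(\eta^V,V)+\kappa\rho .
\end{equation}

We can arrange that $S(\ell')$ contains a pure equilibrium.
Only the atomless case needs an argument.
The probability measures $\eta\le\eta^Y+\eta^Z+\eta^V$ form a totally bounded subset of $\sP_1(\Gamma)$.
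For such $\eta$, the differences of $J_{\ell'}(\eta,\cdot)$ between the three entries, divided by $\rho$, have the form
\[
\zeta-u_1^\eta,\qquad \kappa-u_2^\eta,\qquad \zeta+\kappa-u_3^\eta\qquad\text{on }A,
\]
where the $u_i^\eta$ do not depend on $\zeta$ or $\kappa$.
By \eqref{eq:modulus} we have $|u_i^\eta-u_i^{\eta'}|\le\varpi(W_1(\eta,\eta'))$, so these functions form totally bounded families.
Use Lemma \ref{lem:ties} to choose first $\zeta$ and then $\kappa$ so that, for every such $\eta$, the three differences are a.e.\ nonzero.
Best responses are then a.e.\ unique, and all equilibria of $\ell'$ are pure.

Let $H\in S(\ell')$ be pure.
Partition $A$ into $A_Y,A_Z,A_V$ according to the entry that $H$ uses, and define $p\in[0,1]$ by
\[
\E[\rho\,\one_{A_Y}]=pr .
\]

\emph{Step 3: $p\ge\delta$.}
Suppose $p<\delta$.
Then $\DD(H,V)\le pr+2\delta r\le3\delta r$.
By \eqref{eq:modulus}, \eqref{eq:sigma} and \eqref{eq:menu},
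\[
J_{\ell'}(\eta^H,Z)-J_{\ell'}(\eta^H,V)\ge\kappa\rho-2\delta\rho\,\sigma r>0\quad\text{on }A .
\]
Since $H$ is an equilibrium, $A_Z$ is null.
Thus $H=V$ wherever $H\ne Y$.
As $\zeta>0$, Lemma \ref{lem:pair} gives $H=Y$.
But then $p=1$, a contradiction.

\emph{Step 4: splitting the passage.}
Define three more profiles by
\[
\begin{array}{c|ccc}
 & A_Y&A_Z&A_V\\ \hline
H& Y&Z&V\\
H_1&Y&V&V\\
H_2&Z&Z&V\\
H_{12}&Z&V&V
\end{array}
\]
We have
\[
\DD(Y,H_1)=(1-p)r,\quad \DD(H,H_1)\le2\delta(1-p)r,\quad \DD(H,H_2)\le(1-\delta)pr,\quad \DD(V,H_{12})\le2\delta pr .
\]
Apply \eqref{eq:K} once to $Y\in S(\ell)$ and once to $H\in S(\ell')$:
\begin{align}
\cJ_\ell(Y)-\cJ_\ell(H_1)&\le\eps(1-p)r+K(1-p)^2r^2,\label{eq:one}\\
\cJ_{\ell'}(H)-\cJ_{\ell'}(H_2)&\le\eps pr+K(1-\delta)^2p^2r^2 .\label{eq:two}
\end{align}
By concavity and \eqref{eq:sigma}, $2\delta\varpi(r)\le\varpi(2\delta r)\le\sigma r$.
So Lemma \ref{lem:estimates}(b) gives
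\begin{equation}\label{eq:three}
\cJ_{\ell'}(H_1)-\cJ_{\ell'}(H_{12})-\cJ_{\ell'}(H)+\cJ_{\ell'}(H_2)\le\sigma\min\{p,1-p\}r^2\le2\sigma p(1-p)r^2 .
\end{equation}
Lemma \ref{lem:estimates}(a), based at $V$, and \eqref{eq:menu} give
\begin{equation}\label{eq:four}
\cJ_{\ell'}(H_{12})-\cJ_{\ell'}(V)\le\E[\kappa\rho\,\one_{A_Y}]+2\delta pr\,\varpi(2\delta r)\le5\delta\sigma pr^2 .
\end{equation}
Finally, \eqref{eq:menu} implies
\begin{equation}\label{eq:five}
\cJ_\ell(H_1)-\cJ_\ell(V)-\cJ_{\ell'}(H_1)+\cJ_{\ell'}(V)=\E[\zeta\rho\,\one_{A_Y}]\le\theta r .
\end{equation}
Adding \eqref{eq:one}--\eqref{eq:five}, we get $\cJ_\ell(Y)-\cJ_\ell(V)\le(\eps+\theta)r+qr^2$, where
\[
q=K(1-p)^2+K(1-\delta)^2p^2+2\sigma p(1-p)+5\delta\sigma p .
\]
Since $\sigma\le K/10$ and $p\ge\delta$,
\[
K-q\ge p\big[2(K-\sigma)(1-p)+K\delta p-5\delta\sigma\big]\ge p\big[K\delta-\tfrac12K\delta\big]\ge\tfrac12K\delta^2 .
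\]
This bound does not depend on $\theta$.
Letting $\theta\to0$ proves the claim of Step 1.

\emph{Step 5: mixed competitors.}
Let $\lambda$ be atomless and $\cJ_\ell(\pi)<\infty$.
Write $\pi$ as the law of $(\omega,V(\omega,u))$, where $u$ is uniform on $[0,1]$ and independent of $\omega$.
Divide $I$ into $n$ sets of equal measure, and put $V_n=V(\cdot,u_j)$ on the $j$th set, with $u_1,\dots,u_n$ independent and uniform.
For every $\varphi\in L^1(\pi)$, the random number $\E\varphi(\cdot,V_n)$ converges in mean to $\int\varphi\dif\pi$.
Indeed, its variance is $O(1/n)$ when $\varphi$ is bounded, and the general case follows by approximation.

Apply this to $\ell$, to $\dd(\cdot,\gamma_0)$, and to a countable convergence determining family.
Along a subsequence, for almost every realization, the $V_n$ are profiles with $\eta^{V_n}\to\eta^\pi$ in $W_1$ and $\E\ell(V_n)\to\int\ell\dif\pi$.
Hence $\cJ_\ell(Y)\le\lim\cJ_\ell(V_n)=\cJ_\ell(\pi)$.
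\end{proof}

\begin{remark}
Assumption \ref{as:between} cannot be removed.
Take $\Gamma=\{0,1\}$ and $c(\eta,\gamma)=-\gamma\,\eta(\{1\})$, and set $a=\ell(\cdot,1)-\ell(\cdot,0)$.
Let $s^*$ be the largest fixed point in $[0,1]$ of $s\mapsto\lambda\{a\le s\}$, and select $Y=\one_{\{a\le s^*\}}$.
Reinforcing $Y$ does not change the set $\{a\le s^*\}$, and it does not increase $\lambda\{a\le s\}$ for $s>s^*$.
So this rule is consistent.
When $a\equiv\frac34$ it selects $Y\equiv1$, which has potential $\frac14$, although $Y\equiv0$ has potential $0$.
\end{remark}

\subsection{Application to the Lagrangian formulation}

Let $\Omega$ be $\R^d$, the torus, or the closure of a bounded connected open set with $C^2$ boundary.
We give $\Omega$ its geodesic distance $d_\Omega$.

\begin{assumption}\label{as:mfg}
The measure $m_0$ has finite second moment.
The Lagrangian $L$ is continuous, and $C^{-1}|v|^2-C\le L(x,v)\le C|v|^2+C$.
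The couplings $f,g$ are continuous on $\sP_1(\Omega)\times\Omega$ and Lipschitz in $x$, and they are linear derivatives of functions $F,G$.
The maps $m\mapsto f(m,\cdot)$ and $m\mapsto g(m,\cdot)$ are uniformly continuous from $W_1$ to the Lipschitz seminorm.
\end{assumption}

Let $X:I\to\Omega$ have law $m_0$.
Set $\Gamma=H^1([0,T];\Omega)$ and $\Gamma_\omega=\{\gamma:\gamma(0)=X(\omega)\}$, with the metric
\[
\dd(\gamma,\gamma')^2=\int_{[0,T]}d_\Omega\big(\gamma(t),\gamma'(t)\big)^2\dif\mu(t),\qquad \mu=\mathrm{d}t+\delta_T .
\]
This space is $\sigma$-compact, and it has the same Borel sets as under uniform convergence.
Let $\ell_0$ be the private cost in \eqref{eq:cost}, and let $c$ be the interaction.
We normalize $f(m,x_0)=g(m,x_0)=0$ at some point $x_0$, which does not affect the game.

\begin{corollary}\label{cor:mfg}
Let Assumption \ref{as:mfg} hold and let $\lambda$ be atomless.
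Let $S$ be consistent on a class containing $\ell_0$ and all menus with at most three entries.
Then the law of every pure $Y\in S(\ell_0)$ minimizes \eqref{eq:potential} among measures with initial marginal $m_0$ and finite action.

Conversely, let $I=\Omega\times[0,1]$, $\lambda=m_0\otimes\mathrm{d}u$ and $X(x,u)=x$.
Then every equilibrium that minimizes \eqref{eq:potential} is the law of a pure profile selected by such a rule.
\end{corollary}

\begin{proof}
Since $\sP_1(\Omega)$ is convex, for each $\eps>0$ the modulus of continuity in Assumption \ref{as:mfg} is at most $\eps+\Lambda_\eps r$ for some $\Lambda_\eps$.
By Minkowski's inequality, the $L^2(\mu)$ norm of $t\mapsto W_1(m^\eta(t),m^{\eta'}(t))$ is at most $W_1(\eta,\eta')$.
The Cauchy--Schwarz inequality now shows that $c(\eta,\cdot)$ is well defined and Lipschitz, and that
\[
\Lip\big(c(\eta,\cdot)-c(\eta',\cdot)\big)\le\eps\sqrt{T+1}+\Lambda_\eps W_1(\eta,\eta').
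\]
So \eqref{eq:modulus} holds with $\varpi(r)=r+\inf_\eps(\eps\sqrt{T+1}+\Lambda_\eps r)$.
Identity \eqref{eq:C} holds with $\cC$ equal to the last two terms of \eqref{eq:potential}.

To check Assumption \ref{as:between}, take two distinct curves with the same starting point, and approximate both in $L^2(\mu)$ by step functions.
On each step, choose the point that lies a fraction $1-\frac32\delta$ of the way along a geodesic from the first value to the second.
Approximate the resulting step function in $L^2(\mu)$ by a Lipschitz curve with the given starting point.
If the approximations are fine enough, this curve satisfies \eqref{eq:between}.
A measurable choice exists by Aumann's selection theorem \cite[Theorem III.22]{CV}.

Any $\eta$ with initial marginal $m_0$ and finite action defines a mixed profile, by disintegration with respect to $\gamma(0)$.
The first assertion therefore follows from Theorem \ref{thm:main}.
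For the converse, use the variable $u$ to write the given equilibrium as the law of a profile $Y$.
Set $S(\ell_0)=\{Y\}$, select the minimizers on menus, and apply Proposition \ref{pr:easy}.
\end{proof}

\begin{remark}\label{rem:other}
Theorem \ref{thm:main} covers two other settings.

For second order games on $\R^d$, take a strategy to be a pair $(x,\alpha)$ consisting of a starting point and a square integrable control adapted to a Brownian motion $B$.
The state is $x+\int_0^t\alpha\dif s+B_t$, and the costs are expectations.
With the Hilbert norm on such pairs and $f,g$ as above, Assumption \ref{as:c} is checked in the same way.
Assumption \ref{as:between} holds by taking convex combinations.

For a game with $n$ players, let $\Gamma_1,\dots,\Gamma_n$ be disjoint compact convex sets in a Euclidean space, and let player $i$ pay $\ell_i(y_i)+P(y)$, with $P\in C^1$.
Take $\lambda$ uniform on $\{1,\dots,n\}$ and $\cC(\eta)=n^{n-1}\int_{\Gamma_1\times\dots\times\Gamma_n}P\dif\eta^{\otimes n}$.
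Our pure equilibria are then the pure Nash equilibria, and $n\cJ_\ell=\sum_i\ell_i+P$.
So a rule selecting pure equilibria, on a class containing the menus, is consistent if and only if it selects minimizers of the Monderer--Shapley potential.
\end{remark}

\section{Selection in the reduced problem}\label{sec:reduced}

As in \cite[Section 3]{Graber}, we now take $\Omega=\R^d$, $f=0$ and $L=\frac12|v|^2$.
Optimal curves are straight, so a strategy is just a terminal position.
Thus $\Gamma_\omega=\Gamma=\R^d$ and $c=g$.
The game with horizon $T$ and initial positions $X\in L^2$ has the private cost
\[
\ell_{T,X}(\omega,y)=\frac{|y-X(\omega)|^2}{2T}.
\]

\subsection{Convex games and the entropy solution}

One might suspect that Theorem \ref{thm:main} is an artifact of discrete menus.
We show that the conclusion survives when the rule is only ever applied to convex problems.
Call a class $\cD$ of private costs a \emph{convex class} if, for each $\ell\in\cD$:
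\begin{enumerate}
\item the function $J_\ell(\eta,\cdot)$ is lower semicontinuous and strictly convex, for all $\omega$ and $\eta$;
\item $\cD$ contains every private cost obtained from $\ell$ by confining each player to a segment $[Y(\omega),V(\omega)]$, where $Y,V$ are profiles, and adding on that segment a convex polynomial of degree at most two, which may depend on $\omega$.
\end{enumerate}
All equilibria in such a class are pure.

\begin{theorem}\label{thm:convex}
Let $g$ satisfy Assumption \ref{as:c}, and let $S$ be consistent on a convex class.
Then every $Y\in S(\ell)$ minimizes $\cJ_\ell$ among profiles.
The measure $\lambda$ may have atoms.
\end{theorem}

\begin{proof}
Suppose $\cJ_\ell(V)<\cJ_\ell(Y)$.
Replacing $V$ by $Y$ where $|V-Y|$ is large, we may assume $|V-Y|\le R$ for some $R$.
Then for some $\eps>0$, the following holds with $e=2\eps$:
\begin{equation}\label{eq:violation}
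Y\in S(\ell),\qquad |V-Y|\le R,\qquad r:=\DD(Y,V)>0,\qquad \cJ_\ell(Y)-\cJ_\ell(V)\ge er+\eps r^2 .
\end{equation}
Choose $r_0>0$ with $\varpi(r_0)\le\eps$, and put $\nu=\eps r_0/R$.
By Lemma \ref{lem:estimates}(a), any triple $(\ell,Y,V)$ that satisfies \eqref{eq:violation} with $e\ge\eps$ has $r\ge r_0$.
Given such a triple and $\theta>0$, we construct a triple that satisfies \eqref{eq:violation} with $e-3\theta$ and has a more convex private cost.

The profiles $H$ with $H(\omega)\in[Y(\omega),V(\omega)]$ form a complete metric space under $\DD$.
On it, the function
\[
\Psi(H)=\cJ_\ell(H)+e\DD(Y,H)+\eps\DD(Y,H)^2
\]
is bounded below and, by Fatou's lemma, lower semicontinuous.
Ekeland's principle \cite{Ekeland} gives $V^*$ such that
\[
\Psi(V^*)+\theta\DD(V^*,V)\le\Psi(V),\qquad \Psi(H)\ge\Psi(V^*)-\theta\DD(H,V^*)\quad\text{for all }H .
\]
Since $\Psi(V)\le\Psi(Y)$, we have $V^*\ne Y$, and $(\ell,Y,V^*)$ satisfies \eqref{eq:violation}.
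Rename $V^*$ as $V$.
For $H$ between $Y$ and $V$, the numbers $r_1=\DD(Y,H)$ and $r_2=\DD(H,V)$ add up to $r$.
Therefore
\begin{equation}\label{eq:ekeland}
\cJ_\ell(H)-\cJ_\ell(V)\ge(e-\theta)r_2+\eps r_2^2+2\eps r_1r_2 .
\end{equation}

Confine each player to $[Y,V]$, and set
\[
\ell'(y)=\ell(y)-\nu|y-Y||y-V|+2\theta|y-Y|,\qquad \ell''(y)=\ell(y)+\theta|y-Y|
\]
on that segment.
Both costs belong to $\cD$.
The cost $\ell''$ reinforces $Y$ relative to $\ell$, and it reinforces $V$ relative to $\ell'$.
Hence $V\notin S(\ell')$.
Take $H\in S(\ell')$, so that $r_2>0$.
We have
\[
\nu\,\E\big[|H-Y||H-V|\big]\le\nu R\min\{r_1,r_2\}\le\eps r\min\{r_1,r_2\}\le2\eps r_1r_2 .
\]
Together with \eqref{eq:ekeland}, this gives $\cJ_{\ell'}(H)-\cJ_{\ell'}(V)\ge(e-3\theta)r_2+\eps r_2^2$.
So $(\ell',H,V)$ is the required triple.
Moreover, $\ell'$ is the sum of $\ell$, $\nu|y|^2$ and a convex function.

Repeat this $j$ times with $\theta=\eps/(3j)$.
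We reach a triple that satisfies \eqref{eq:violation} with $e=\eps$ and for which $J_\ell(\eta,y)-j\nu|y|^2$ is convex.
As $Y$ is an equilibrium, $J_\ell(\eta^Y,V)-J_\ell(\eta^Y,Y)\ge j\nu|V-Y|^2$.
Choose $\Lambda$ with $\varpi(s)\le\eps+\Lambda s$ for all $s$.
Then Lemma \ref{lem:estimates}(a) gives
\[
\eps r\le\cJ_\ell(Y)-\cJ_\ell(V)\le\eps r+(\Lambda-j\nu)r^2,
\]
which is false when $j\nu>\Lambda$.
\end{proof}

Suppose now that $g$ is convex in $x$ and that the convex class contains all the costs $\ell_{T,X}$.
By Theorem \ref{thm:convex}, any $Y\in S(\ell_{T,X})$ attains the infimum in
\[
U(T,X)=\inf_{V}\Big\{\frac1{2T}\E|V-X|^2+G(\eta^V)\Big\}.
\]
Using $Y$ as a competitor at nearby initial positions shows that
\[
\frac{X-Y}{T}=D_XU(T,X)
\]
wherever $U(T,\cdot)$ is differentiable on $L^2$.
If $I$ consists of $n$ points of equal mass, this holds for a.e.\ $X\in(\R^d)^n$.
The right-hand side is then, up to a factor $n$, the entropy solution of the Burgers system to which the master equation reduces \cite[Section 3.4]{Graber}.
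Thus a selection with displaced shocks, of the kind obtained in \cite{LS}, cannot be extended to a consistent rule on a convex class.

\subsection{When does a consistent rule exist?}

From now on $\lambda$ is atomless, and $g$ is not assumed to have a potential.
For $\by\in(\R^d)^N$, let $m_\by=\frac1N\sum_j\delta_{y_j}$.

\begin{assumption}\label{as:analytic}
The functions $g$, $D_xg$ and $D^2_xg$ are continuous on $\sP_1(\R^d)\times\R^d$, and each $g(m,\cdot)$ is Lipschitz.
For every $N$, the function $(\by,x)\mapsto g(m_\by,x)$ is real analytic, and
\[
D_{y_j}D_xg(m_\by,x)=\tfrac1N\,k(m_\by,x,y_j),
\]
where $k=D_\mu D_xg$ is a bounded continuous matrix-valued function on $\sP_1(\R^d)\times\R^d\times\R^d$.
\end{assumption}

Since empirical measures are dense, \eqref{eq:modulus} holds with a linear $\varpi$.
We say that $g$ exhibits \emph{herding} if
\begin{equation}\label{eq:herding}
\det\big(\xi_i\cdot k(m,x_i,x_j)\xi_j\big)_{i,j=1}^{l}<0
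\end{equation}
for some $l\ge1$, some $m$, and some points $x_i$ and vectors $\xi_i$.
For $l=1$ this says that when a small group moves in a certain direction, its members' incentive to move in that direction increases.
Herding is present whenever a convex reduced game poses a selection problem at all.

A matrix whose principal minors are all positive is called a $P$-matrix.
We use two facts from Gale and Nikaido \cite[Theorems 2 and 3]{GN}.
First, if $P$ is a $P$-matrix and $z\ne0$, then $z_i(Pz)_i>0$ for some $i$.
Second, if the Jacobian of a map $\Theta$ on a closed box is everywhere a $P$-matrix, then the componentwise inequalities $s\ge s'$ and $\Theta(s)\le\Theta(s')$ imply $s=s'$.

\begin{proposition}\label{pr:herding}
Let Assumption \ref{as:analytic} hold, and let $g$ be convex in $x$.
If some $\ell_{T,X}$ has two equilibria, then $g$ exhibits herding.
\end{proposition}

\begin{proof}
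The equilibria are profiles $Y\ne Y'$, with laws $m,m'$.
Their first order conditions give
\[
D_xg(m',Y')-D_xg(m,Y)=-(Y'-Y)/T .
\]
Let $\Xi=(Y'-Y)\one_{\{|Y'-Y|>\beta\}}$.
As $\beta\to0$ we have $\E|Y+\Xi-Y'|=o(\beta)$.
Fix $\beta$ small, and take $N$ independent samples $(y_i,\xi_i)$ of $(Y,\Xi)$.
For large $N$ there is a realization in which some $\xi_i$ is nonzero and
\[
\|k\|_\infty\big(W_1(m_\by,m)+W_1(m_{\by+\boldsymbol\xi},m')\big)\le\beta/(2T).
\]
For the indices with $\xi_i\ne0$, define on the unit cube
\[
\Theta_i(s)=\xi_i\cdot D_xg\big(m_{(y_j+s_j\xi_j)_j},\,y_i+s_i\xi_i\big)+s_i|\xi_i|^2/(2T).
\]
Since $|\xi_i|>\beta$, we have $\Theta_i(\one)-\Theta_i(0)\le-|\xi_i|^2/(2T)+|\xi_i|\beta/(2T)\le0$.
So the Jacobian of $\Theta$ is not a $P$-matrix at some point.
This Jacobian is a positive diagonal matrix plus $1/N$ times a matrix of the form in \eqref{eq:herding}.
If all principal minors of the latter were nonnegative, the sum would be a $P$-matrix.
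\end{proof}

\begin{theorem}\label{thm:converse}
Let $\lambda$ be atomless, let Assumption \ref{as:analytic} hold, and suppose that $g$ exhibits herding.
The following are equivalent:
\begin{enumerate}
\item There is a consistent rule on the class of all finite menus.
\item $k(m,x,y)^\top=k(m,y,x)$ for all $m,x,y$.
\item $g$ has a potential in the sense of \eqref{eq:C}.
\end{enumerate}
\end{theorem}

The main point is that (1) implies (2).
We construct games that have a whole curve of equilibria, and tilt them so that either endpoint becomes the only equilibrium.
Comparing different curves with the same endpoints will show that a certain differential form is closed.

\begin{proof}
By Proposition \ref{pr:easy}, (3) implies (1).
We prove that (1) implies (2) in Steps 1--3, and that (2) implies (3) in Step 4.

\emph{Step 1: a critical configuration.}
By \eqref{eq:herding} and continuity, for every large $N$ there is an empirical measure $\bar m$ with $N$ atoms, among which each $x_i$ occurs twice, such that \eqref{eq:herding} holds at $\bar m$.
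List each pair $(x_i,\xi_i)$ twice, and form the $2l\times2l$ matrix $B=\frac1N(\xi_i\cdot k(\bar m,x_i,x_j)\xi_j)$.
It has a negative principal minor.
So there is a largest $\alpha>0$ for which some principal minor of $B+\alpha\,\mathrm{Id}$ vanishes, and at this value all principal minors are nonnegative.

Choose a minimal set of indices with vanishing minor, and relabel it $\{1,\dots,n\}$.
We have $n\ge2$.
Otherwise $B_{11}=-\alpha$, and the minor formed by this index and its duplicate would vanish at $2\alpha$.
By minimality, the chosen submatrix has positive proper principal minors, and its null vector $u$ has no zero entry.
Set $y_i^*=x_i$ and $v_i^*=u_i\xi_i\ne0$ for $i\le n$.

We freeze the other $N-n$ atoms.
For $\by\in(\R^d)^n$, the notation $m_\by$ will now include the frozen atoms.
Define
\[
k_{ij}(\by)=\tfrac1Nk(m_\by,y_i,y_j),\qquad M(\by,\bv)=\big(v_i\cdot k_{ij}(\by)v_j\big)_{i,j\le n},\qquad Q=M-\diag(M\one).
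\]
Then $Q\one=0$ always.
At $(\by^*,\bv^*)$ we have $(M\one)_i=-\alpha u_i^2$, and $Q$ is the chosen submatrix multiplied on both sides by $\diag(u)$.
Therefore, with a star denoting the value at this point,
\begin{equation}\label{eq:critical}
M^*\one<0,\qquad\text{and all proper principal minors of }Q^*\text{ are positive.}
\end{equation}
Only \eqref{eq:critical} is used below.
It remains true if the frozen atoms are moved slightly.

\emph{Step 2: two games with unique equilibria.}
For small $\tau>0$, call a curve \emph{admissible} if it has the form
\[
\by(t)=\by^*+t\bv^*+\bh(t),\quad |t|\le\tau,\qquad \bh\in C_c^\infty\big((-\tau,\tau)\big),\quad\|\bh\|_{C^2}<\tau .
\]
All admissible curves have the same endpoints, and each component $y_i$ is injective.
Put
\[
a_i(t,m)=\dot y_i(t)\cdot D_xg(m,y_i(t)),\qquad \cW_i(\by)=\int_{-\tau}^\tau a_i(t,m_{\by(t)})\dif t .
\]
We claim that if $\tau$ is small enough, then
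\begin{equation}\label{eq:antichain}
\text{no two admissible curves satisfy }\cW_i(\by)<\cW_i(\tilde\by)\text{ for all }i .
\end{equation}

Divide the players into $N$ groups of equal mass.
Each group $i>n$ has its frozen atom as its only strategy.
A player in group $i\le n$ chooses a point $y_i(t)$, where $t$ belongs to a finite grid of mesh $\beta$ containing $\pm\tau$, and pays the private cost
\[
\ell^\pm_i(t)=-\int_{-\tau}^ta_i(t',m_{\by(t')})\dif t'\mp\eps t .
\]
This defines two finite menus $\ell^+$ and $\ell^-$.
We show that for each $\eps>0$ and all sufficiently small $\beta$, the only equilibrium of $\ell^\pm$ is the one in which groups $1,\dots,n$ all choose $t=\pm\tau$.

Given a population $m$, the total cost of a player in group $i$ has the $t$-derivative
\[
a_i(t,m)-a_i(t,m_{\by(t)})\mp\eps .
\]
Its second derivative is $-(M^*\one)_i+o(1)$ as $\tau\to0$, uniformly over admissible curves and over populations distributed along them.
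So the cost is strictly convex in $t$.
For $s\in[-\tau,\tau]^n$, let $m^s$ be the population in which group $i$ sits at $y_i(s_i)$, and set
\[
\Phi_i(s)=a_i(s_i,m^s)-a_i(s_i,m_{\by(s_i)}).
\]
Then $\Phi(t\one)=0$ for all $t$, and $D\Phi=Q^*+o(1)$ uniformly.

Consider a possibly mixed equilibrium of $\ell^+$, with law $m$.
Let $s_i$ minimize the cost of group $i$ over the whole interval.
By strict convexity this group uses only grid points within $\beta$ of $s_i$.
Hence $W_1(m,m^s)=O(\beta)$, and the derivative of the cost at $s_i$ is $\Phi_i(s)-\eps+O(\beta)$.
For small $\beta$ it follows that
\begin{equation}\label{eq:foc}
s_i<\tau\quad\Longrightarrow\quad\Phi_i(s)>0 .
\end{equation}
Let $t=\max_is_i$ and $z=t\one-s\ge0$.
Then $\Phi(s)=-\bar Qz$, where $\bar Q=Q^*+o(1)$ is an average of $D\Phi$.
The support of $z$ is a proper subset of $\{1,\dots,n\}$, and on it $z_i(\bar Qz)_i<0$ by \eqref{eq:foc}.
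By \eqref{eq:critical}, the proper principal submatrices of $\bar Q$ are $P$-matrices.
Thus $z=0$ and $\Phi(s)=0$.
Now \eqref{eq:foc} gives $s=\tau\one$, so every player in these groups chooses $\tau$.
The argument for $\ell^-$ is symmetric.

Suppose that \eqref{eq:antichain} fails.
Build $\ell^+$ on $\by$ and $\ell^-$ on $\tilde\by$.
The rule must select the upper endpoints in the first game and the lower endpoints in the second.
But for small $\eps$,
\[
\ell_i^+(\tau)-\ell_i^+(-\tau)=-\cW_i(\by)-2\tau\eps>-\cW_i(\tilde\by)+2\tau\eps=\ell_i^-(\tau)-\ell_i^-(-\tau)\quad\text{for all }i\le n .
\]
This contradicts Lemma \ref{lem:pair}.

\emph{Step 3: symmetry.}
Fix an admissible curve.
After an integration by parts, in which the terms containing $D_x^2g$ cancel, the first variation of $\cW_i$ in a direction $\bh\in C_c^\infty$ is
\[
\int_{-\tau}^\tau\sum_j\big(\dot y_i\cdot k_{ij}h_j-h_i\cdot k_{ij}\dot y_j\big)\dif t .
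\]
By \eqref{eq:antichain}, the first variation of $\cW$ never equals $\one$.
So its range is a proper subspace of $\R^n$, orthogonal to some $w\ne0$.
This means that along the curve,
\begin{equation}\label{eq:EL}
\sum_i\big(w_ik_{ij}^\top-w_jk_{ji}\big)\dot y_i=0\quad\text{for all }j .
\end{equation}
Taking the scalar product with $\dot y_j$ gives $w^\top Q(\by(t),\dot\by(t))=0$.

At $t=\tau$ this matrix is $Q(\by^*+\tau\bv^*,\bv^*)$, whatever the admissible curve.
It annihilates $\one$ and has positive proper principal minors.
So it has rank $n-1$, and its adjugate is $\one\bar w^\top$, where the $\bar w_i>0$ are its principal minors of order $n-1$.
Its left null space is spanned by $\bar w$.
We may therefore take $w=\bar w$ for \emph{every} admissible curve.

As the curve varies, $(\by(0),\dot\by(0))$ fills a neighborhood of $(\by^*,\bv^*)$.
Hence \eqref{eq:EL} implies
\[
w_1\,k(m_\by,y_1,y_2)^\top=w_2\,k(m_\by,y_2,y_1)
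\]
near $\by^*$, and by analyticity for all $\by\in(\R^d)^n$.
Exchange $y_1$ and $y_2$, which does not change $m_\by$, then transpose and subtract.
Since $w_1+w_2>0$, we obtain
\[
k(m_\by,y_1,y_2)^\top=k(m_\by,y_2,y_1).
\]
This holds for an open set of positions of the frozen atoms, and so, by analyticity, for all positions.
It holds for every large $N$.
Statement (2) follows by continuity.

\emph{Step 4: construction of the potential.}
Assume (2), and define the continuous function
\[
G(m)=\int_0^1\!\!\int x\cdot D_xg\big((s\,\mathrm{id})\sharp m,sx\big)\dif m(x)\dif s .
\]
On $(\R^d)^N$, the vector field $\big(\frac1ND_xg(m_\by,y_i)\big)_i$ has a symmetric Jacobian.
By the Poincar\'e lemma it is the gradient of $G(m_\by)$.
Moving one atom of $m_\by$ from $y$ to $y'$ therefore changes $G$ by
\[
\tfrac1N\big(g(m_\by,y')-g(m_\by,y)\big)+O\big(|y'-y|^2/N^2\big).
\]
Let $m,m'$ be empirical with the same number of atoms.
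Split each atom into $j$ equal pieces, and pass from $m$ to $m'$ in $j$ rounds, moving one piece of each atom in each round.
Summing the changes gives a Riemann sum for the right-hand side of \eqref{eq:C}, with error $O(1/j)$.
So \eqref{eq:C} holds for empirical measures, and by continuity for all measures.
\end{proof}

We end with two examples.
First let $g(m,x)=x\cdot B\int y\dif m(y)$, so that $k=B$.
If $B+B^\top$ has a negative eigenvalue, there is herding and the theorem applies.
Otherwise $g$ is monotone in the sense of Lasry and Lions.
In that case the rule that selects all equilibria is consistent.
Indeed, menus have equilibria by the Kakutani--Fan--Glicksberg theorem.
If $\pi\ne Y$ were an equilibrium after an equilibrium $Y$ had been reinforced, then adding the two optimality conditions would give
\[
\int\big(g(\eta^\pi,x)-g(\eta^Y,x)\big)\dif(\eta^\pi-\eta^Y)(x)<0,
\]
contrary to monotonicity.
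So for this coupling, a consistent rule on finite menus exists \emph{if and only if the game is monotone or potential}.

Second, let $g(m,\cdot)=\varphi*m$, where $\varphi$ is real analytic with bounded first and second derivatives.
Suppose $D^2\varphi(0)$ has a positive eigenvalue.
Here $k(m,x,y)=-D^2\varphi(x-y)$, so there is herding.
A consistent rule on finite menus exists if and only if $\varphi$ is the sum of an even function and a linear one.

\section{Conclusion}

We have shown that, for pure equilibria and under the assumptions above, the principle of minimizing the potential follows from one qualitative requirement: making unused strategies more expensive should not change the outcome.
For analytic terminal couplings with herding, this requirement cannot be met at all without a potential.

Several questions remain.
Our auxiliary games use hard constraints and costs that differ from player to player, and we do not know whether smooth, unconstrained Lagrangians would be enough.
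Theorem \ref{thm:converse} does not treat running couplings, nor nonconvex games that have several equilibria but no herding.
Finally, Theorems \ref{thm:main} and \ref{thm:convex} suggest a way to study a given selection mechanism.
Instead of computing its limit, one could try to prove that it is consistent.

\end{document}
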